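# Minimax robust active learning in every norm, up to logarithmic factors: sequential sampling versus experimental design

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Adaptivity; approximate linearity; experimental design; importance sampling; minimax; model uncertainty; sequential sampling.

*MSC 2020:* Primary 62K05, 62L05; secondary 62G35, 60B11, 65C05

*Abstract:* We study active learning of a $d$-parameter linear approximation to a regression function, with loss the square of an arbitrary norm of the estimation error. The input distribution is known and non-atomic, the model error lies in a fixed $L^2$ ball, and the random errors are normal. For every such population and every norm we determine the first-order minimax risk, over all sequential sampling schemes and all estimators, to within a factor $O(\log^2 2d)$. Up to this factor, a sequential learner can make the worst model error no more harmful than independent noise of the same size is to passive learning, and no learner can do better. The scheme learns a sampling density in $O(\log 2d)$ batches and then uses importance weighting. We also determine, to within universal constants, the first-order minimax risk of designs, in which inputs are chosen without reference to responses. For integrated squared error the two risks have the same order. In general their ratio is at most of order $\sqrt d$, and this order is attained in a one-way layout whenever $d$ is a perfect square.

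## 1. INTRODUCTION AND SUMMARY

In this article we ask how well a regression can be learned from $n$ queried responses when the fitted model is only approximately correct. We also ask whether it pays to examine early responses before choosing later inputs. Inputs $x$ arise with density $q(x)$, and

$$E[Y|x]=f'(x)\theta+\psi(x), \tag{1}$$

where the $d$ regressors $f$ are known and the model error $\psi$ is restricted only in its $L^2(q)$ norm, as in Huber (1975).

Nie, Wiens & Zhai (2018), henceforth NWZ, draw independent inputs from a density $r(x)q(x)$ and estimate by importance-weighted least squares. They find the ratio $r$ that is asymptotically minimax for integrated squared error. A distinctive part of their loss is the variation which $\psi$ induces through the sampling of the inputs. Following Settles (2009), they regard active learning for regression as essentially a problem of experimental design. In their Remark 2.1 they propose, as a further problem, controlling the worst prediction rather than the average one.

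Taking the worst prediction inside the expectation leads to a loss that is the square of a non-Euclidean norm. We treat all norms at once, and impose no form on the sampling scheme or the estimator. Let $\sigma^2$ be the error variance and $\tau^2$ the bound on the mean square of $\psi$. In Section 2 we define three constants $\Gamma$, $\Lambda$ and $T$, which depend only on $q$, $f$ and the norm. For non-atomic $q$, normal errors, fixed $\tau>0$ and $n\to\infty$, our findings are these.

* The minimax risk of sequential strategies is $(\sigma^2\Gamma+\tau^2\Lambda)/n$, up to a factor $O(\log^2 2d)$ (Theorem 1). Here $\Lambda$ measures the worst error of passive averaging when the model is correct and the noise has variance at most one. An upper bound of order $(\sigma^2+\tau^2)\Lambda\log^2(2d)/n$ holds as soon as $n$ exceeds a constant multiple of $d$.
* The minimax risk of designs is $(\sigma^2\Gamma+\tau^2T)/n$, up to universal constants (Theorem 2).
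* The second risk exceeds the first by a factor of at most $O(\sqrt d)$, and this order is attained when $d$ is a perfect square (Theorem 3).

Under misspecification, then, active learning can be much more powerful than design. The gain comes from the sampling variation that NWZ isolated.

The statistical literature on this problem concerns quadratic losses. Azriel (2022) studies minimax random designs for weighted least squares. Chen & Price (2019), Dereziński et al. (2019) and Chkifa & Dolbeault (2023) give finite-sample guarantees for schemes that ignore the responses. Sabato & Munos (2014) use responses to improve the squared-error risk for a given distribution. Maiti, Xu & Jamieson (2026) study the value of adaptivity in choosing a best arm under a correctly specified linear model.

Closer to our work is the study of adaptive Monte Carlo methods. Heinrich (2023) discovered that adaptivity can give polynomial gains in linear problems, for vector-valued means of functions in $L^p$ with $p>2$. Our example uses his device of estimating the sizes of blocks before allocating the sample. Krieg, Novak & Ullrich (2024) bound the gain for general linear measurements and ask about function values. Heinrich & Hinrichs (2013) show that the type of the target space governs the integration of an unknown vector-valued function. In our problem only a scalar factor of the integrand is unknown, and this makes it possible to avoid the type 2 constant. We know of no earlier characterization of the sequential minimax risk for a general norm.

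The problems are formulated in Section 2, and the solutions are stated in Section 3. Section 4 describes the sampling scheme, and Section 5 analyses the example below. The remaining proofs are in the Appendix. We do not determine the best power of $\log 2d$, and we make no claims about computational cost.

### 1.1. Example—Description

Suppose that $K$ sites are each divided into $K$ strata, and that all $d=K^2$ strata are equally likely. The fitted model has one mean per stratum. The estimates are judged by the mean absolute error at the worst site,

$$\|z\|=\max_{b\le K}\frac1K\sum_{j\le K}|z_{bj}|. \tag{2}$$

The model error may be concentrated at one site, and a design cannot know which. We show that, as $n\to\infty$, every design has maximum risk at least of order $\tau^2d^{3/2}/n$. A strategy that pauses once to examine the responses achieves order $(\sigma^2+\tau^2)d/n$.

## 2. PROBLEM FORMULATION

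Let $q$ be a known non-atomic distribution on the input space $\chi$, with expectation $E_q$. Suppose that $U=E_q[ff']$ is finite and non-singular. A query at $x$ returns $Y=\mu(x)+\varepsilon$, where $\mu=f'\theta+\psi$ and the errors are independent $N(0,\sigma^2)$, $\sigma\ge0$. We assume that

$$E_q[f\psi]=0,\qquad E_q[\psi^2]\le\tau^2, \tag{3}$$

for a fixed $\tau>0$. With $h=U^{-1}f$, the target is $\theta=E_q[h\mu]$.

A *sequential strategy* makes $n$ queries, each chosen using the earlier responses and auxiliary randomization, and then reports any estimate $\hat\theta$. A *design* is a strategy whose inputs, possibly random and dependent, are chosen without using responses. Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and put

$$R_n^{\rm seq}=\inf\ \sup_{\theta,\psi}E\|\hat\theta-\theta\|^2 .$$

The infimum is over sequential strategies, and the supremum is over $\theta\in\mathbb R^d$ and $\psi$ satisfying (3). Define $R_n^{\rm des}$ in the same way, with the infimum over designs.

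The choice $\|z\|^2=z'Uz$ gives the integrated squared error of NWZ, apart from the term $E_q[\psi^2]$. The choice $\|z\|=\sup_t|f'(t)z|$, over a bounded spanning set of prediction vectors $f(t)$, gives the worst prediction error.

Below, $r>0$ and $v\ge0$ range over functions with $E_q[r]=E_q[v]=1$. For a function $u\ge0$ let

$$\Phi(u)=E\|Z\|^2,\qquad Z\sim N(0,E_q[u\,hh']),$$

with $\Phi(u)=\infty$ if this matrix is not finite. Define

$$\Gamma=\inf_r\Phi(1/r),\qquad T=\inf_r\sup_v\Phi(v/r),\qquad 
\Lambda=\sup\frac1mE\Big\|\sum_{i=1}^m\eta_ih(X_i)\Big\|^2 . \tag{4}$$

The last supremum is over $m\ge1$ and i.i.d. pairs $(X_i,\eta_i)$ such that $X_i\sim q$ and, given $X_i$, $\eta_i$ is symmetric with variance at most one. It is a version of the central limit norm of a random vector (Ledoux & Talagrand 1991, Ch. 10). Put $\kappa^2=E_q\|h\|^2$. Taking $m=1$, and then $m\to\infty$, gives

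$$\kappa^2\le\Lambda,\qquad \Phi(1)\le\Lambda. \tag{5}$$

Also $\Lambda\le d\kappa^2<\infty$, by fact (F3) of the Appendix. We consider three problems.

P1) Determine the order of $R_n^{\rm seq}$, and find a strategy attaining it.

P2) Do the same for $R_n^{\rm des}$.

P3) Determine how large $R_n^{\rm des}/R_n^{\rm seq}$ can be.

Throughout, $c$ and $C$ are positive universal constants, whose values may change between occurrences. Limits are taken as $n\to\infty$ with everything else fixed.

## 3. SOLUTIONS

### 3.1. Solution to P1): Sequential Strategies

**Theorem 1.** *In the setting of Section 2 the following hold, for every norm.*

*(i) For $n\ge Cd$ there is an unbiased sequential strategy, which uses neither $\sigma$ nor $\tau$, such that*

$$\sup_{\theta,\psi}E\|\hat\theta-\theta\|^2\le C\log^2(2d)\,\frac{(\sigma^2+\tau^2)\Lambda}{n}.$$

*Here the errors need only be i.i.d. with mean zero and variance $\sigma^2$.*

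*(ii) We have*

$$c(\sigma^2\Gamma+\tau^2\Lambda)\le\liminf nR_n^{\rm seq}\le\limsup nR_n^{\rm seq}\le C\{\log(2d)\,\sigma^2\Gamma+\log^2(2d)\,\tau^2\Lambda\}.$$

*(iii) If $f$ takes only $J$ distinct values, then $R_n^{\rm seq}\ge c\tau^2\Lambda/n$ for every $n\ge J$.*

### 3.2. Solution to P2): Designs

**Theorem 2.** *In the setting of Section 2, for every norm,*

$$c(\sigma^2\Gamma+\tau^2T)\le\liminf nR_n^{\rm des}\le\limsup nR_n^{\rm des}\le C(\sigma^2\Gamma+\tau^2T).$$

*The upper bound is attained by a pilot fit followed by independent sampling and importance weighting.*

**Remark 3.1.** For integrated squared error, $\Phi(u)=E_q[us]$, where $s=f'U^{-1}f$ is the leverage function. Hence $\Gamma=(E_q\sqrt s)^2$ and $T=\Lambda=d$. The NWZ value, $\inf_r\{\sigma^2E_q[s/r]+\tau^2\operatorname{ess\,sup}(s/r)\}$, lies between $\sigma^2\Gamma+\tau^2d$ and twice this quantity. For their loss, therefore, no strategy improves on that value by more than a constant factor.

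### 3.3. Solution to P3): The Gain from Sequential Sampling

**Theorem 3.** *(i) In the setting of Section 2, $T\le C\sqrt d\,\Lambda$ for every norm. Consequently*

$$\limsup R_n^{\rm des}/R_n^{\rm seq}\le C\sqrt d .$$

*(ii) In the example of Section 1.1,*

$$\liminf nR_n^{\rm des}\ge c\tau^2d^{3/2},\qquad R_n^{\rm seq}\le C(\sigma^2+\tau^2)d/n\quad\text{for }n\ge32d .$$

*Thus $\liminf R_n^{\rm des}/R_n^{\rm seq}\ge c\sqrt d$ in this example when $\sigma\le\tau$.*

**Remark 3.2.** Suppose the norm is the maximum of the moduli of $M$ linear forms. For $r=(1+\|h\|^2/\kappa^2)/2$, each form has variance at most $2\kappa^2$ under $N(0,E_q[vhh'/r])$. Hence $T\le C\kappa^2\log(2M)$, and the gain is at most $C\log(2M)$. Large gains arise only when very many predictions must be accurate simultaneously.

## 4. THE SEQUENTIAL SCHEME

Every strategy we construct starts with a pilot fit, for which we use Theorem 1.1 of Chkifa & Dolbeault (2023). Given a $d$-dimensional subspace of $L^2$ of a probability space, and $m$ with $a=(m+1)/d>1$, that theorem provides $m$ random points, chosen without evaluating the unknown function, and a weighted least squares fit. The expected squared $L^2$ error of the fit is at most $1+a^{-1}(1-a^{-1/4})^{-7}$ times that of the best approximation.

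Apply this to the function $(x,\varepsilon)\mapsto\mu(x)+\varepsilon$. The sampling densities involve only $f(x)$, so each evaluation is an ordinary query. For $m\ge16d$ we obtain $\tilde\theta$ such that $\tilde\psi=\mu-f'\tilde\theta$ satisfies

$$E\,E_q[\tilde\psi^2]\le\tau^2+128d(\sigma^2+\tau^2)/m. \tag{6}$$

It remains to estimate $\theta-\tilde\theta=E_q[h\tilde\psi]$ from the residual responses $y=Y-f'(x)\tilde\theta$.

The difficulty is that, in a general norm, a random sum of vectors can be much larger than the root sum of squares of their lengths. The next lemma shows that this cannot happen, beyond a logarithmic factor, if each term avoids a small set announced in advance. We write $\Lambda(k,p)$ for the constant in (4) with $(h,q)$ replaced by $(k,p)$. Here and below the $g_i$ are independent standard normal variables, independent of everything else.

**Lemma 1.** *Let $p$ be a distribution on $\chi$, and let $k:\chi\to\mathbb R^d$ satisfy $\|k\|\le1$ and $\Lambda(k,p)\le1$. There is a measurable rule assigning to each finite sequence of pairs $(x_i,y_i)\in\chi\times\mathbb R$ a "flagged" set $B$, with $p(B)\le1/10$, that has the following property. For every sequence $(x_1,y_1),\dots,(x_n,y_n)$, if $B_t$ is the set assigned to its first $t-1$ pairs, then*

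$$E\Big\|\sum_{t=1}^n g_ty_tk(x_t)1\{x_t\notin B_t\}\Big\|^2\le C\log(2d)\sum_{t=1}^ny_t^2 .$$

Our scheme repeatedly doubles the sampling weight on flagged sets. Put

$$D=\lceil64\log(2d)\rceil,\qquad r_0=(1+\|h\|^2/\kappa^2)/2,\qquad \omega_1\equiv1.$$

For a budget $n\ge4D$, put $m=\lfloor n/(4D)\rfloor$. Draw independent counts $N_1,\dots,N_D$, where $N_j$ is Poisson with mean $mt_j$ and the $t_j$ are independent and uniform on $[0,1]$. In round $j=1,\dots,D$:

1. Set $r_j=\tfrac12r_0(1+\omega_j/Z_j)$, where $Z_j=E_q[r_0\omega_j]$.
2. Query $N_j$ independent inputs from $r_jq$. Pass the pairs $(x,y/\sqrt{r_j(x)})$ to the rule of Lemma 1, with $p=r_jq$ and $k=h/(2\sqrt{\Lambda r_j})$. Let $\hat B_j$ be the set returned after the last pair.
3. Set $\omega_{j+1}=2\omega_j$ on $\hat B_j$, and $\omega_{j+1}=\omega_j$ elsewhere.

Let $\bar r=D^{-1}\sum_jr_j$. If $\sum_jN_j>3mD$, omit the rounds and take $\bar r=r_0$ instead. Finally, query $mD$ fresh independent inputs from $\bar rq$ and report

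$$\hat\vartheta=\frac1{mD}\sum_{i=1}^{mD}\frac{h(x_i)y_i}{\bar r(x_i)}. \tag{7}$$

**Lemma 2.** *Suppose that a query at $x$ returns an independent draw $y$ from a law depending only on $x$, and that $\rho^2=E_q[E(y^2|x)]<\infty$. For $n\ge4D$ the scheme uses at most $n$ queries. The estimate (7) is unbiased for $\vartheta=E_q[hE(y|x)]$, and*

$$E\|\hat\vartheta-\vartheta\|^2\le C\log^2(2d)\,\Lambda\rho^2/n .$$

**Remark 4.1.** Several ingredients are borrowed.

* The doubling of weights follows Clarkson (1995) and Freund & Schapire (1997), and the mixture weights in (7) follow Veach & Guibas (1995).
* Smoothing a potential by random perturbation is standard in online learning (Abernethy et al. 2014).
* Our averaging over random subsamples is related to the stability of bagging (Soloff, Barber & Willett 2024).
* Lemma 1 was suggested by the covering theorem of Park & Pham (2024), although it does not use that result.
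* The lower bounds use the method of unobserved cells due to Bakhvalov (1959).

## 5. EXAMPLE—ANALYSIS

Here we prove Theorem 3(ii). On stratum $(b,j)$, $h$ is $d$ times the corresponding unit vector.

*Designs.* For any $r$, some site has mass at most $1/K$ under $rq$. Let $v$ be proportional to $r$ on that site and zero elsewhere, so that $v/r\ge K$ there. The coordinates of $N(0,E_q[vhh'/r])$ at that site have variance at least $dK$. By (2), $T\ge(2/\pi)dK$, and Theorem 2 gives the first assertion.

*A two-stage strategy.* Take a pilot of size $16d$ and condition on it. Let $v_b$ be the mean of $y^2$ at site $b$. Then $\sum_bv_b=K\rho^2$, where $\rho^2=\sigma^2+E_q[\tilde\psi^2]$.

Query $N=\lfloor n/(8K)\rfloor$ independent inputs at each site. Let $V_b$ be the sample mean of $y^2$ at site $b$, and put $V=\sum_bV_b$. Then query

$$n_b=\Big\lceil\frac{n}{8K}\Big(\frac1K+\frac{V_b}{V}\Big)\Big\rceil$$

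fresh independent inputs in each stratum of site $b$, reading $0/0$ as $0$. Add the second-stage stratum means of $y$ to $\tilde\theta$. At most $n$ queries are used.

Let $S_b(u)=P(y^2>u)$ at site $b$, and let $\hat S_b$ be its first-stage empirical version. Put $t_b=\inf\{u\ge0:\hat S_b(u)<S_b(u)/2\}$. Integrating over $u<t_b$ shows that the population mean of $\min(y^2,t_b)$ at that site is at most $2V_b$.

By the quantile transformation, $\hat S_b=G_N\circ S_b$, where $G_N$ is the empirical distribution function of $N$ uniform variables. Right continuity gives

$$S_b(t_b)\le p^*:=\sup\{p\in[0,1]:G_N(p)\le p/2\}.$$

If $p^*>p$, then $G_N(p_l)\le p_l/\sqrt2$ for some $p_l=2^{l/2}p\le1$, $l\ge0$. Chernoff's inequality gives $P(p^*>p)\le\sum_{l\ge0}e^{-cNp_l}$, and so $E\,S_b(t_b)\le C/N$.

Let $e_b$ be the mean absolute error at site $b$, and now condition on the first stage also. Split $y$ according to whether $y^2\le t_b$, and use the Cauchy–Schwarz inequality, to obtain

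$$E e_b\le\sqrt{2V_b/n_b}+2\sqrt{v_bS_b(t_b)}.$$

Independence across strata gives $\operatorname{var}e_b\le v_b/(Kn_b)$. Since $n_b\ge n/(8d)$ and $V_b/n_b\le8KV/n$,

$$E\max_be_b^2\le2\max_b(Ee_b)^2+2\sum_b\operatorname{var}e_b\le C\Big\{\frac{KV}{n}+\sum_bv_bS_b(t_b)+\frac{d\rho^2}{n}\Big\}.$$

Averaging over the first stage gives $Cd\rho^2/n$. Averaging over the pilot, by (6), completes the proof. ■

## APPENDIX

Write $w(Q)=E\|N(0,Q)\|$, and let the $\delta_i$ be independent random signs. We use the following standard facts; for (F1) and (F2) see Ledoux & Talagrand (1991, Chs. 3, 4 and 6).

**(F1)** Both $w(Q)$ and $E\|N(0,Q)\|^2$ are nondecreasing in the Loewner order, and $w$ is subadditive. Also $E\|N(0,Q)\|^2\le Cw(Q)^2$, and the median of $\|N(0,Q)\|$ is at least $cw(Q)$.

**(F2)** For independent vectors $\xi_i$,

$$E\Big\|\sum(\xi_i-E\xi_i)\Big\|^2\le4E\Big\|\sum\delta_i\xi_i\Big\|^2\le2\pi E\Big\|\sum g_i\xi_i\Big\|^2 .$$

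The last two expectations do not increase if the terms are multiplied by factors of modulus at most one, independent of the $\delta_i$ and $g_i$.

**(F3)** By John's theorem there is a positive definite $A$ with $\|z\|^2\le z'A^{-1}z\le d\|z\|^2$. Hence $E\|\sum(\xi_i-E\xi_i)\|^2\le d\sum E\|\xi_i\|^2$ for independent $\xi_i$.

**(F4)** Adding an independent centred vector does not decrease $E\|\cdot\|$ or $E\|\cdot\|^2$. If $W$ is symmetric and $z$ is fixed, then $E\|z+W\|^2\ge E\|W\|^2$ and $P(\|z+W\|\ge t)\ge\frac12P(\|W\|\ge t)$.

**(F5)** A Poisson or binomial variable with integer mean $m$ is at least $m$ with probability at least $1/2$. By (F4), replacing a sum of $m$ i.i.d. symmetric vectors by a sum with such an independent random number of terms reduces $E\|\cdot\|^2$ by at most a factor of two.

*Proof of Lemma 1.* Put $L=\lceil2\log_2d\rceil$, $\beta=\sqrt{L+1}$, $M=\sum_{l=0}^L2^l$ and $\Sigma_0=A/d$. By (F3),

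$$w(\Sigma_0)\le1,\qquad 2^{-L}k(x)k'(x)\preceq\Sigma_0\quad\text{for all }x. \tag{A.1}$$

Take independent variables as follows: $X_i\sim p$; $\alpha_i=2^{-l}$ with probability $2^l/M$, for $0\le l\le L$; and $N$ geometric on $\{0,1,\dots\}$ with mean $M$. For positive semidefinite $Q$ define

$$\Pi=\sum_{i\le N}\alpha_ik(X_i)k'(X_i),\qquad F(Q)=E\,w(Q+\Sigma_0+\Pi).$$

Use $\eta_i=g_i(\alpha_i/E\alpha_1)^{1/2}$ in the definition of $\Lambda(k,p)$. This gives $(Ew(\Pi))^2\le EN\cdot E\alpha_1=L+1$. Therefore

$$w(Q)\le F(Q)\le w(Q+\Sigma_0)+\beta,\qquad F(0)\le2\beta .$$

For given $Q$ and $x$, write $k=k(x)$ and $\Delta(u)=F(Q+ukk')-F(Q)$. Set

$$G(Q,x)=\sum_{l=0}^L2^l\Delta(2^{-l})\ge0 .$$

The geometric law has no memory, so

$$(M+1)F(Q)=w(Q+\Sigma_0)+M\,EF\big(Q+\alpha_1k(X_1)k'(X_1)\big).$$

Rearranging,

$$E_p\,G(Q,\cdot)=F(Q)-w(Q+\Sigma_0)\le\beta. \tag{A.2}$$

We claim that

$$\Delta(u)\le2uG(Q,x)\qquad\text{for }0\le u\le1. \tag{A.3}$$

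Put $a=2^{-L}$. If $u>a$, choose $l$ with $2^{-l-1}<u\le2^{-l}$ and use the monotonicity of $\Delta$.

Suppose instead that $u\le a$. By (A.1), the function $b\mapsto F(Q+(b^2-a)kk')$ has the form $E\|W+bg_1k\|$, with $W$ independent of $g_1$. It is therefore convex, and

$$\Delta(u)\le\frac{\sqrt{a+u}-\sqrt a}{\sqrt{2a}-\sqrt a}\,\Delta(a)\le\frac{2u}{a}\Delta(a).$$

This proves (A.3).

We now define the rule. Let $V_t=\sum_{i\le t}y_i^2$. If $V_{t-1}=0$, take $B_t=\emptyset$. Otherwise say that $t$ belongs to epoch $e\in\mathbb Z$ when $2^{e-1}<V_{t-1}\le2^e$. Call an index $i$ *retained* if $x_i\notin B_i$. Let $Q_t$ be the sum of $2^{-e}y_i^2k(x_i)k'(x_i)$ over the retained $i<t$ in the epoch of $t$, and put

$$B_t=\{x:G(Q_t,x)>10\beta\}.$$

This set depends only on the first $t-1$ pairs. By (A.2), $p(B_t)\le1/10$.

Set aside the last index of each epoch, and the first index with $y_t\neq0$. If $t<n$ is set aside, then $y_t^2\le V_t\le2^{e'}$, where $e'$ is the epoch of $t+1$. These epochs are distinct and satisfy $2^{e'}<2V_n$. Hence $\sum|y_t|\le C\sqrt{V_n}$ over the indices set aside.

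The other indices of epoch $e$ satisfy $\sum2^{-e}y_t^2\le1$. By (A.3), those that are retained raise $F$ from $F(0)$ to at most $2\beta+20\beta$. Their Gaussian sum therefore has expected norm at most $22\beta\,2^{e/2}$.

Summing over the epochs bounds the expected norm of the whole sum by $C\beta\sqrt{V_n}$. The lemma follows from (F1). ■

*Proof of Lemma 2.* **Step 1: Lemma 1 applies.** We first show that, for every $r$,

$$\Lambda(h/\sqrt r,\,rq)\le2\Lambda. \tag{A.4}$$

Let $(X,\eta)$ be admissible in (4) for $rq$. For an integer $R\ge1$ put $\xi=\eta h(X)r(X)^{-1/2}1\{r(X)\le R\}$.

Draw $X^*\sim q$, and draw $\eta$ from its given conditional law at $X^*$. If $r(X^*)\le R$, put $\eta^*=\eta\{R/r(X^*)\}^{1/2}$ with probability $r(X^*)/R$. In all other cases put $\eta^*=0$. The pair $(X^*,\eta^*)$ is admissible for $q$. The law of $\eta^*h(X^*)/\sqrt R$ is a mixture of the law of $\xi$, with weight $1/R$, and a point mass at zero.

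Summing $m'R$ copies and applying (F5) gives $E\|\sum_{i\le m'}\xi_i\|^2\le2m'\Lambda$ for every $m'$. Fatou's lemma, as $R\to\infty$, gives (A.4).

Since $r_j\ge r_0/2$ and $\|h\|^2\le2\kappa^2r_0$, it follows from (5) and (A.4) that the pair $(k,p)$ of each round satisfies the hypotheses of Lemma 1.

**Step 2: reduction to a Poisson sample.** The bound on the number of queries, and the unbiasedness, are immediate. The rounds are omitted with probability at most $e^{-mD}\le1/d$. By (F3), this event contributes at most $2\kappa^2\rho^2/(mD)$ to the risk. We may therefore analyse the scheme in which the rounds are always carried out.

Condition on the outcome $\mathcal E$ of the rounds. Let $S=\{(x_i,y_i)\}$ be a sample like the final one, but of Poisson size with mean $mD$. Put $\xi_i=h(x_i)y_i/\bar r(x_i)$. By (F2) and (F5),

$$E\|\hat\vartheta-\vartheta\|^2\le\frac{4\pi}{(mD)^2}E\Big\|\sum_Sg_i\xi_i\Big\|^2. \tag{A.5}$$

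**Step 3: random replays of the rounds.** Given $S$, independently give each point a label $j_i$ and a time. The label equals $j$ with probability $r_j(x_i)/\{D\bar r(x_i)\}$, and the time is uniform on $[0,1]$. By the marking theorem (Last & Penrose 2017, Ch. 5), the $D$ labelled groups are independent Poisson samples. Group $j$ has mean size $m$ and inputs drawn from $r_jq$.

Let $B_j(t)$ be the set flagged by the rule of round $j$ after it has processed, in order of time, the points of group $j$ that precede time $t$. Let $I_i$ indicate that $x_i$ lies outside $B_{j_i}(t)$ at its own time $t$.

In group $j$ the expected sum of $y_i^2/r_j(x_i)$ is $m\rho^2$. Apply Lemma 1 to each group and use the triangle inequality in $L^2$:

$$E\Big\|\sum_Sg_iI_i\frac{h(x_i)y_i}{r_{j_i}(x_i)}\Big\|^2\le CD^2\log(2d)\,\Lambda m\rho^2. \tag{A.6}$$

Define, with the probability taken over the labels and times,

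$$H(x,S)=\frac1D\sum_{j=1}^D\int_0^1P\{x\notin B_j(t)\mid S\}\,dt .$$

Let $H_i$ be its value at $x_i$ and the sample $S$ with the $i$th point removed. The set tested at $x_i$ depends only on that point's label and time and on the other marked points. Consequently

$$E[I_i/r_{j_i}(x_i)\mid S]=H_i/\bar r(x_i).$$

By Jensen's inequality, $E\|\sum g_iH_i\xi_i\|^2$ obeys the bound (A.6). By (F2),

$$E\Big\|\sum_Sg_i\xi_i1\{H_i\ge1/8\}\Big\|^2\le CD^2\log(2d)\,\Lambda m\rho^2. \tag{A.7}$$

**Step 4: the remaining points.** We show that for each fixed $x$, now averaging over $\mathcal E$ as well,

$$E\Big[\frac{r_0(x)}{\bar r(x)}1\{H(x,S)<1/8\}\Big]\le\frac5d. \tag{A.8}$$

Let $e_j$ be the probability that $x\in\hat B_j$, given the earlier rounds, and put $\bar e=D^{-1}\sum e_j$.

Take fresh independent uniform times $t_j^*$. Given $\mathcal E$, the indicators $1\{x\notin B_j(t_j^*)\}$ are independent. Their means are $1-e_j$, since $B_j(t_j^*)$ is produced from a sample having the law used in round $j$. Moreover $H(x,S)$ is the conditional expectation of their average, given $S$. Hoeffding's bound on the moment generating function, together with Jensen's inequality, gives

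$$P\{H(x,S)<1/8\mid\mathcal E\}\le e^{-D/32}\qquad\text{when }\bar e\le3/4 .$$

By the Azuma–Hoeffding inequality, the probability that $\bar e>3/4$ while $x$ lies in fewer than $D/2$ of the sets $\hat B_j$ is at most $e^{-D/8}$.

Suppose finally that $x$ lies in at least $D/2$ of these sets. Then $\omega_D(x)\ge2^{D/2-1}$. Since $r_j\ge r_0\omega_j/(2Z_j)$ and $\hat B_j$ has $r_jq$-mass at most $1/10$, we have $Z_{j+1}\le1.2Z_j$. Also $Z_1=1$. Thus, by the choice of $D$,

$$\bar r(x)\ge\frac{r_D(x)}{D}\ge\frac{(\sqrt2/1.2)^D}{4D}\,r_0(x)\ge d\,r_0(x).$$

As $r_0/\bar r\le2$ always, the left side of (A.8) is at most $2e^{-D/32}+2e^{-D/8}+1/d\le5/d$.

Apply (F3) given $S$, then the Mecke formula (Last & Penrose 2017, Theorem 4.1), and then (A.8):

$$E\Big\|\sum_Sg_i\xi_i1\{H_i<1/8\}\Big\|^2\le d\,mD\;E_q\Big[E(y^2|x)\,\|h\|^2\,E\frac{1\{H(x,S)<1/8\}}{\bar r(x)}\Big]\le10\,mD\,\kappa^2\rho^2 .$$

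Insert this and (A.7) into (A.5), and use (5). The risk is at most $C\log(2d)\Lambda\rho^2/m$. Since $m\ge n/(8D)$, the lemma follows. ■

*Proof of Theorem 1.* **Upper bounds.** For (i), take a pilot of size $16d$, apply Lemma 2 to the residual responses, and report $\tilde\theta+\hat\vartheta$. By (6), $E\rho^2\le9(\sigma^2+\tau^2)$.

For (ii) we may suppose that $\sigma>0$. Use a pilot of size $\lfloor n/2\rfloor$, so that $E\,E_q[\tilde\psi^2]\le2\tau^2$ for large $n$. Put $\kappa_1=E_q\|h\|$. By (F3) and the Cauchy–Schwarz inequality, $\Gamma\ge\kappa_1^2/d$.

Let $y^{(1)}$ be $y$ clipped to $[-b,b]$, where $b=2\sigma\sqrt{\log2d}$, and put $z=y-y^{(1)}$. We have $|z|\le|\tilde\psi|+(|\varepsilon|-b)_+$ and $E(|\varepsilon|-b)_+^2\le\sigma^2e^{-b^2/(2\sigma^2)}$. Hence

$$E(z^2|x)\le2\tilde\psi^2+2\sigma^2/d^2 .$$

Let $\mathcal H=\{\|h\|>\sigma^2\kappa_1/(d^2\tau^2)\}$, so that $q(\mathcal H)\le d^2\tau^2/\sigma^2$. Write $y=y^{(1)}+z1_{\mathcal H}+z1_{\mathcal H^c}$. Estimate the three contributions to $\theta-\tilde\theta$ separately, each from $n'=\lfloor n/6\rfloor$ queries.

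* For $y^{(1)}$, use importance sampling with an $r$ for which $\Phi(1/r)\le2\Gamma$. By (F2), $n'$ times the risk is at most $(4b^2/n')E\|\sum\delta_ih(x_i)/r(x_i)\|^2$. This is free of $\theta$ and $\psi$, and tends to $4b^2\Phi(1/r)$ by the central limit theorem.
* For $z1_{\mathcal H}$, use Lemma 2. Here $E\rho^2\le6\tau^2$.
* For $z1_{\mathcal H^c}$, use importance sampling with $r=\|h\|/\kappa_1$. By (F3), $n'$ times the risk is at most the pilot average of $d\kappa_1E_q[\|h\|1_{\mathcal H^c}E(z^2|x)]$. This is at most $6\sigma^2\kappa_1^2/d\le6\sigma^2\Gamma$.

Adding the three errors gives the upper bound in (ii).

**Preparation for the lower bounds.** Partition $\chi$ into sets $C_1,\dots,C_J$ of masses $q_j>0$. Let $h_j$ be the mean of $h$ on $C_j$, and let $\bar h$ be the resulting step function. We can make $E_q\|h-\bar h\|^2$ as small as we please. Let $\bar\Gamma,\bar T,\bar\Lambda,\bar\kappa$ be the constants computed from $\bar h$. Then

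$$\Gamma\le4\bar\Gamma+4dE_q\|h-\bar h\|^2, \tag{A.9}$$

and the same holds for $T$ and for $\Lambda$. For $\Lambda$ this follows from (F3). For $\Gamma$ and $T$, write the Gaussian vector for $h$ as the sum of those for $\bar h$ and $h-\bar h$. Average a ratio that is nearly optimal for $\bar h$ with one nearly proportional to $\|h-\bar h\|^2$, and use (F1) and (F3). It therefore suffices to prove the bounds with the barred constants. In (iii) we can take $\bar h=h$.

By Lyapunov's convexity theorem, $C_j$ can be cut into any number $M_j$ of *cells* of equal mass, on each of which $h$ has mean $h_j$. If $\mu$ equals $\mu_{ji}$ on cell $(j,i)$, then

$$\theta=\sum_{j,i}\mu_{ji}q_jh_j/M_j .$$

Every $\mu$ with $E_q[\mu^2]\le\tau^2$ is allowed by (3). Fix a sequential strategy, and let $n\ge J$.

**(a) The term $\sigma^2\Gamma$.** Let $\sigma>0$, and let $\mu$ take independent $N(0,\tau^2/8)$ values on the sets $C_j$. Put $a=8\sigma^2/\tau^2$. Given the data, with $n_j$ queries in $C_j$, these values are independent normals with variances $\sigma^2/(n_j+a)$. The posterior of $\theta$ is therefore normal, with covariance

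$$\frac{\sigma^2}{n+Ja}E_q[\bar h\bar h'/r],\qquad r=\frac{n_j+a}{(n+Ja)q_j}\ \text{ on }C_j .$$

By (F1) and (F4), the loss is at least $c\sigma^2\bar\Gamma/(n+Ja)$ with probability at least $1/4$. By Markov's inequality, $E_q[\mu^2]>\tau^2$ with probability at most $1/8$. Thus $R_n^{\rm seq}\ge c\sigma^2\bar\Gamma/(n+Ja)$.

**(b) A single hidden cell.** We may assume $\bar\kappa>0$. Take $M_j=\lfloor4nq_j\|h_j\|^2/\bar\kappa^2\rfloor$, ignoring the sets with $M_j=0$. There are at least $3n$ cells. When $\mu=0$, some cell $(j,i)$ is therefore queried with probability at most $1/3$.

Put $\mu=\pm\tau(M_j/q_j)^{1/2}$ on that cell and zero elsewhere. Then $\|\theta\|^2\ge\tau^2\bar\kappa^2/(4n)$. If the cell is never queried, the data under either sign are those obtained under $\mu=0$. By (F4),

$$R_n^{\rm seq}\ge\tau^2\bar\kappa^2/(6n). \tag{A.10}$$

**(c) The term $\tau^2\Lambda$.** Choose $m$ and $(X_i,\eta_i)$ attaining at least half the supremum $\bar\Lambda$. Let $N$ be an independent Poisson variable with mean $m$, and put

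$$\zeta_j=m^{-1/2}\sum_{i\le N}\eta_i1\{X_i\in C_j\},\qquad W=\sum_j\zeta_jh_j,\qquad\lambda=E\|W\| .$$

The $\zeta_j$ are independent, symmetric and infinitely divisible, with $E\zeta_j^2\le q_j$. By (F5), $E\|W\|^2\ge\bar\Lambda/4$. The Efron–Stein inequality gives $\operatorname{var}\|W\|\le\bar\kappa^2$, so $\bar\Lambda\le4(\lambda^2+\bar\kappa^2)$. If $\lambda\le8\bar\kappa$, then (A.10) is the required bound. Suppose therefore that $\lambda>8\bar\kappa$.

Let $\phi=\phi(W)$ be a measurable choice of vector, of dual norm at most one, with $\phi'W=\|W\|$. Put $c_j=E[\zeta_j\phi'h_j]$, so that $\sum c_j=\lambda$. By (F4), $\lambda-c_j\le E\|W-\zeta_jh_j\|\le\lambda$, and so $c_j\ge0$.

Take $M_j=\max(1,\lceil4nc_j/\lambda\rceil)$, so that $\sum M_j\le5n$. Write $\zeta_j$ as a sum of $M_j$ i.i.d. symmetric variables $\zeta_{ji}$. By exchangeability,

$$E[\zeta_{ji}\phi'h_j]=c_j/M_j\le\lambda/(4n).$$

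For a fixed collection $\mathcal S$ of at most $n$ cells, let $W_{\mathcal S}$ be the sum of $\zeta_{ji}h_j$ over the other cells. Then $E\|W_{\mathcal S}\|\ge E\phi'W_{\mathcal S}\ge3\lambda/4$, and again $\operatorname{var}\|W_{\mathcal S}\|\le\bar\kappa^2$. Chebyshev's inequality gives

$$P(\|W_{\mathcal S}\|\ge\lambda/2)\ge3/4. \tag{A.11}$$

Use the prior $\mu_{ji}=\alpha M_j\zeta_{ji}/q_j$, where $\alpha^2=\tau^2/(40n)$. Then $\theta=\alpha W$ and $E\,E_q[\mu^2]\le\alpha^2\sum M_j\le\tau^2/8$. Reveal to the learner the value of $\mu$ on each cell that is queried. Given all this information, the values on the other cells retain their independent prior laws.

By (A.11) and (F4), $\|\hat\theta-\theta\|\ge\alpha\lambda/2$ with probability at least $3/8$. Discarding the event $E_q[\mu^2]>\tau^2$ leaves probability at least $1/4$. Hence

$$R_n^{\rm seq}\ge\alpha^2\lambda^2/16\ge c\tau^2\bar\Lambda/n .$$

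This proves (iii). Together with (a) and (A.9), it proves the lower bound in (ii). ■

*Proof of Theorem 2.* For the upper bound, take a pilot of size $\lfloor n/2\rfloor$. Let $r$ be the average of two ratios that attain $\Gamma$ and $T$ to within a factor of two. Then $\Phi(1/r)\le4\Gamma$ and $\sup_v\Phi(v/r)\le4T$. Draw $n'=\lceil n/2\rceil$ independent inputs from $rq$, and report

$$\hat\theta=\tilde\theta+\frac1{n'}\sum h(x_i)y_i/r(x_i).$$

No input depends on a response. By the central limit theorem, the part of the error due to the $\varepsilon_i$ has mean square $\{\sigma^2\Phi(1/r)+o(1)\}/n'$.

For the part due to $\tilde\psi$, apply (F2) and condition on the pilot and the inputs. The Gaussian sum has covariance $VQ$, where $V=\sum\tilde\psi^2(x_i)/r(x_i)$ and $Q$ is a convex combination of the matrices $h(x_i)h'(x_i)/r(x_i)$. Almost surely these matrices lie in the essential range of $hh'/r$. Thus $Q$ is a limit of matrices $E_q[vhh'/r]$, and $E\|N(0,Q)\|^2\le4T$. Since $EV\le2n'\tau^2$ for large $n$, the upper bound follows.

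For the lower bound, the term $\sigma^2\Gamma$ comes from Theorem 1. For the other term we use the partition above, with $n\ge J$. Given a design, let $n_j$ be its expected number of inputs in $C_j$, and take

$$M_j=2\lceil2n_j+nq_j\rceil,\qquad M=\sum_jM_j\le8n,\qquad r_j=\frac{M_j}{Mq_j}\ge\frac14 .$$

By the definition of $\bar T$, there is a probability vector $(\pi_j)$ such that

$$E\Big\|\sum_jg_j(\pi_j/r_j)^{1/2}h_j\Big\|^2\ge\bar T .$$

Put $\mu_{ji}=\tau\delta_{ji}(\pi_j/q_j)^{1/2}$, so that $E_q[\mu^2]=\tau^2$.

The set of queried cells is independent of the signs $\delta_{ji}$. At least $M_j/2$ cells of $C_j$ are missed with probability at least $1/2$; number these first. By (F4), the Bayes risk is at least the mean squared norm of the contribution of the missed cells. Jensen's inequality over the design, followed by (F2), bounds this below by

$$\frac14E\Big\|\sum_j\sum_{i\le M_j/2}\frac{\tau\delta_{ji}\sqrt{\pi_jq_j}}{M_j}h_j\Big\|^2=\frac{\tau^2}{8M}E\Big\|\sum_jS_j(\pi_j/r_j)^{1/2}h_j\Big\|^2,$$

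where $S_j=(M_j/2)^{-1/2}\sum_{i\le M_j/2}\delta_{ji}$.

Since $M_j\ge2nq_j$, the $S_j$ can be coupled to the $g_j$ with mean square difference tending to zero, uniformly over designs. The coefficients are bounded, so $\liminf nR_n^{\rm des}\ge\tau^2\bar T/64$. Now apply (A.9). ■

*Proof of Theorem 3.* Part (ii) was proved in Section 5. For (i), reparametrize so that $U=I$, and let $|\cdot|$ be the Euclidean norm. Put

$$r=\tfrac13\big(1+\|h\|^2/\kappa^2+|h|^2/d\big),\qquad k=h/\sqrt r .$$

Then $\|k\|\,|k|\le3\kappa\sqrt d$ everywhere. Fix $v$, and put $Q=E_q[vkk']$.

For $t>0$ let $\Psi(z)=E\|z+tZ\|$, where $Z\sim N(0,I)$. Let $\phi$ be the gradient of the norm, which exists almost everywhere and satisfies $|\phi'k|\le\|k\|$. Differentiate once through the norm and once through the normal density:

$$k'\nabla^2\Psi(z)k=t^{-1}E[\phi'(z+tZ)k\cdot Z'k]\le\|k\|\,|k|/t .$$

Hence $\operatorname{tr}(Q\nabla^2\Psi)\le3\kappa\sqrt d/t$. With $W\sim N(0,Q)$,

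$$w(Q)\le E\Psi(W)=\Psi(0)+\frac12\int_0^1E\operatorname{tr}\{Q\nabla^2\Psi(\sqrt uW)\}\,du\le tw(I)+\frac{3\kappa\sqrt d}{2t}.$$

Minimizing over $t$ and using (5) gives $w(Q)^2\le6\sqrt d\,\kappa\,w(I)\le6\sqrt d\,\Lambda$. By (F1), $T\le C\sqrt d\,\Lambda$. The bound on the ratio of risks follows from Theorem 2 and the lower bound in Theorem 1(ii). ■

## BIBLIOGRAPHY

Abernethy, J., Lee, C., Sinha, A., & Tewari, A. (2014). Online linear optimization via smoothing. In *Proceedings of the 27th Conference on Learning Theory*.

Azriel, D. (2022). Optimal minimax random designs for weighted least squares estimators. arXiv:2112.14178.

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *Journal of Complexity*, 31 (2015), 502–516.

Chen, X. & Price, E. (2019). Active regression via linear-sample sparsification. In *Proceedings of the 32nd Conference on Learning Theory*.

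Chkifa, A. & Dolbeault, M. (2023). Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 488–499.

Dereziński, M., Clarkson, K. L., Mahoney, M. W., & Warmuth, M. K. (2019). Minimax experimental design: Bridging the gap between statistical and worst-case approaches to least squares regression. arXiv:1902.00995.

Freund, Y. & Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 119–139.

Heinrich, S. (2023). Randomized complexity of parametric integration and the role of adaption I. Finite dimensional case. arXiv:2306.13471.

Heinrich, S. & Hinrichs, A. (2013). On the randomized complexity of Banach space valued integration. arXiv:1312.3290.

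Huber, P. J. (1975). Robustness and designs. In *A Survey of Statistical Design and Linear Models*, Srivastava, J. N., editor. North Holland, Amsterdam, 287–303.

Krieg, D., Novak, E., & Ullrich, M. (2024). On the power of adaption and randomization. arXiv:2406.07108.

Last, G. & Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press, Cambridge.

Ledoux, M. & Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Maiti, A., Xu, Y., & Jamieson, K. (2026). On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.

Nie, R., Wiens, D. P., & Zhai, Z. (2018). Minimax robust active learning for approximately specified regression models. *The Canadian Journal of Statistics*, 46, 104–122.

Park, J. & Pham, H. T. (2024). On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. *Annals of Mathematics*, 199, 1293–1321.

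Sabato, S. & Munos, R. (2014). Active regression by stratification. In *Advances in Neural Information Processing Systems*, 27.

Settles, B. (2009). *Active Learning Literature Survey*. Computer Sciences Technical Report 1648, University of Wisconsin–Madison.

Soloff, J. A., Barber, R. F., & Willett, R. (2024). Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 25.

Veach, E. & Guibas, L. J. (1995). Optimally combining sampling techniques for Monte Carlo rendering. In *Proceedings of SIGGRAPH 95*, 419–428.
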